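\documentclass[reqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{nrem}[thm]{Notational Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Gumbel fluctuations and a discontinuous BBP transition\\
for spiked Wigner matrices with optimized entrywise transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

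\begin{document}
\maketitle

\begin{abstract}
We study the largest eigenvalue of an entrywise transformed spiked Wigner
matrix when the transformation is chosen from a $d$-dimensional space of
functions to make that eigenvalue as large as possible. For every fixed
$d\ge2$, we find its limiting law below, at, and above the phase transition.
The Tracy--Widom law is replaced by a Gumbel law with explicit universal
constants. The Baik--Ben Arous--P\'ech\'e (BBP) transition is delayed by an
amount of order $(\log N/N)^{1/3}$ and becomes discontinuous: in the critical
window, the selected transformation is either the optimal one or uniformly
random. We also obtain the limiting laws of the spectral norm of a partially
symmetric $d\times N\times N$ random tensor and of the numerical radius of a
complex random matrix with i.i.d.\ entries.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) decides whether a data matrix contains a
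signal by looking at its largest eigenvalue. The standard test case is the
spiked Wigner matrix $M=W+\sqrt\lambda\,xx^T$, where $W$ is an $N\times N$
Wigner matrix and $x$ is a unit vector. Its largest eigenvalue $\mu_1$ leaves
the bulk when the signal-to-noise ratio (SNR) $\lambda$ exceeds $1$. This is
the BBP transition \cite{BBP}.

For non-Gaussian noise, the threshold can be lowered by first applying a
function to every entry \cite{LKZ,PWBM}, which gives the matrix
\[
 \widetilde M(f)_{ij}=N^{-1/2}f(\sqrt N M_{ij}).
\]
Lee and Lee \cite{LL} determined the fluctuations of $\mu_1(\widetilde M(f))$
for a fixed, standardized $f$. They are Tracy--Widom when an effective SNR is
below $1$ and Gaussian when it is above $1$. This supplies a $p$-value for
the transformed PCA.

That $p$-value presupposes that $f$ was chosen without looking at the
eigenvalues. The best $f$ depends on the noise and on the way the signal enters
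the data. When these are unknown, it is natural to try a family of
transformations and keep the one with the largest eigenvalue, as in optimal
scaling \cite{Gifi}. The statistic is then
\begin{equation}\label{eq:Lambda}
 \Lambda=\max_{f\in\mathcal F,\ \|f\|=1}\mu_1(\widetilde M(f)),
\end{equation}
where $\mathcal F$ is a $d$-dimensional space of centered functions. It is the
maximum of a continuum of eigenvalues of strongly dependent matrices. To our
knowledge, its limiting law has not been determined even for $d=2$ and
$\lambda=0$.

\subsection{Contributions}

Let $\lambda_e$ be the largest effective SNR available in $\mathcal F$, and let
$s_N\sim(\frac{d-1}4\log N)^{2/3}$ be the sequence defined after
\eqref{eq:N}. We prove that the transition for $\Lambda$ takes place at
$\sqrt{\lambda_e}=1+N^{-1/3}\sqrt{s_N}$.
\begin{itemize}
\item (Subcritical case) Below this point,
$\sqrt{s_N}\,(N^{2/3}(\Lambda-2)-s_N)$ converges to the Gumbel law. The
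maximizing $f$ is asymptotically uniform on the unit sphere of $\mathcal F$.
\item (Critical case) In a window of width $N^{-1/3}s_N^{-1/4}$, the subcritical
and the supercritical behaviors both occur, with explicit probabilities.
\item (Supercritical case) Above the window, the maximizer converges to the
best transformation in $\mathcal F$, and $\Lambda$ has the same Gaussian limit
as if that transformation were known.
\end{itemize}
The constants can be understood as follows. Two transformations at distance
$N^{-1/6+c}$ already have independent Tracy--Widom fluctuations
(Theorem \ref{thm:indep}), although the correlation between their entries
tends to $1$. Thus \eqref{eq:Lambda} involves about $N^{(d-1)/6}$ independent
trials.

The Kac--Rice formula gives the expected number of high local maxima in a
Gaussian model. The main difficulty is to show that they do not cluster. The
relevant scales are separated only by powers of $\log N$, which the usual local
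laws do not resolve. We use a Schur complement to show that a competing maximum
would force an outlier in an auxiliary matrix with a nearly critical or
subcritical spike. A monotone coupling then removes the conditioning on the
first maximum. No higher Kac--Rice moments are needed.

\subsection{Applications}

\textbf{PCA with a selected transformation.} Under pure noise, the
Tracy--Widom $p$-value of $\Lambda$ is $N^{-(d-1)/6+o(1)}$, so the uncorrected
test rejects with probability tending to $1$. Our result gives a test of
asymptotically exact level, together with its power. The test requires no
knowledge of the noise law (Remark \ref{rem:emp}). For categorical data,
$\mathcal F$ may consist of all centered functions on the set of categories.

\textbf{Tensors and numerical radii.} The quantity $\Lambda$ is the spectral
norm of a $d\times N\times N$ tensor. Its complex version with $d=2$ is
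$\sqrt2$ times the numerical radius of a non-Hermitian matrix.
Theorem \ref{thm:pencil} gives the limiting law of both.

\subsection{Related Works}

For a fixed transformation, see \cite{PWBM,GKKMZ} for the limit of the largest
eigenvalue, \cite{LL} for its fluctuations, and \cite{CL} for linear spectral
statistics. For a single spiked GOE matrix, the critical window is centered at
$1$ and carries a continuous family of deformed Tracy--Widom laws \cite{BV}.
When the signal is known to be additive, the best transformation can instead be
estimated from the histogram of the entries \cite{MRY}. This is not possible
when the action of the signal on the entries is unknown.

The closest result is due to Bao and Cipolloni \cite{BC}. For the numerical
radius, whose limit $\sqrt2$ was found in \cite{CGLZ}, they identified the
second-order term, of size $(\log N/N)^{2/3}$, by means of a decorrelation
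transition. Theorem \ref{thm:indep} is the counterpart of that transition in our
setting. Theorem \ref{thm:pencil} determines the remaining centering terms and
the limiting law. The scale $(\log N)^{2/3}$ appeared earlier for the GUE minor
process \cite{PZ}, and the sensitivity of the top eigenvector to noise was
studied in \cite{Cha,BLZ}.

The Kac--Rice computation follows \cite{ABC}. Related tail formulas for
multilinear forms in fixed dimension are in \cite{KT}, and a Gumbel law for
spherical $p$-spin models with $p\ge3$ is in \cite{SZ}. Our independence
argument adapts the normal comparison method \cite{LLR}. For universality we
combine the Green function comparison of \cite{EYY}, the soft maximum of
\cite{LLM}, and the interpolation of \cite{KY}. The cancellation in the
variance profile is taken from \cite{LL}.

\subsection{Organization of the Paper}

Section \ref{sec:main} contains the model and the theorems.
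Sections \ref{sec:null} and \ref{sec:spike} deduce the theorems from five
propositions, and Section \ref{sec:conc} lists open questions. The propositions
are proved in the Appendices.

\begin{nrem}
An event holds with overwhelming probability (w.o.p.) if its complement has
probability $O(N^{-D})$ for every $D$. We write $X\prec Y$ or $X=O_\prec(Y)$ if
$|X|\le N^cY$ w.o.p.\ for every $c>0$. The constant $\eps>0$ is small and fixed,
and exponents $C$ in $N^{C\eps}$ do not depend on it. Eigenvalues are ordered as
$\mu_1\ge\mu_2\ge\cdots$, and inequalities between matrices refer to quadratic
forms. The semicircle law is $\varrho$, and
$m(z)=\int(t-z)^{-1}d\varrho(t)$. The variable $Z$ is standard Gaussian with
distribution function $\Phi$.
\end{nrem}

\section{Main Result}\label{sec:main}

\subsection{Definition of the Model}

We allow the signal to act on the entries through any smooth family of laws.

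\begin{defn}[Spiked data matrix]\label{def:data}
Let $(P_t)_{|t|\le1}$ be probability measures on a measurable space, let
$x\in\R^N$ be a unit vector, and let $\lambda=\lambda(N)\ge0$ be bounded. The
entries $Y_{ij}=Y_{ji}$, $i\le j$, are independent, and $Y_{ij}$ has law $P_t$
with $t=\sqrt{\lambda N}x_ix_j$.
\end{defn}

For the spiked Wigner matrix, $Y=\sqrt NM$ and $P_t$ is the law of
$\sqrt NW_{12}+t$. The condition on the spike is that of \cite{LL}.

\begin{assump}\label{as:x}
We have $\max_i|x_i|\prec N^{-1/2}$, $\sum_ix_i\prec1$, and
$\sum_ix_i^3\prec N^{-1}$.
\end{assump}

\begin{assump}\label{as:f}
The space $\mathcal F$ is spanned by real functions $f_1,\dots,f_d$, with $d\ge2$
fixed, that are centered and orthonormal in $L^2(P_0)$. Each of their moments
under $P_t$ is bounded in $t$, and their mixed moments of order at most three are
$C^3$ in $t$.
\end{assump}

This covers the noise laws and the functions allowed in \cite{LL}. Let $k=d-1$,
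let $\Sp$ be the unit sphere of $\R^d$, and set
\[
 H(u)_{ij}=N^{-1/2}\sum_{a=1}^du_af_a(Y_{ij}),\qquad
 \Lambda=\max_{u\in\Sp}\mu_1(H(u)).
\]
Let $\widehat u$ be a maximizer. With $b_a=\frac d{dt}\int f_a\,dP_t|_{t=0}$, define
\[
 \lambda_e=\lambda|b|^2,\qquad\theta=\sqrt{\lambda_e},\qquad u_*=b/|b|,
\]
where $u_*\in\Sp$ is arbitrary if $b=0$. For the spiked Wigner matrix,
$b_a=\E f_a'(\sqrt NW_{12})$. We also consider the following model without a
signal.

\begin{defn}[Wigner pencil]
Let $H(u)=\sum_{a=1}^du_aH^a$, where the $H^a$ are real symmetric ($\beta=1$) or
complex Hermitian ($\beta=2$). We call $H$ a Wigner pencil if the vectors
$\sqrt N(H^a_{ij})_{a\le d}$, $i\le j$, are independent and centered, have
$N$-independent laws with all moments finite, and satisfy:
\begin{itemize}
\item for $i<j$ they are identically distributed, with covariance $\beta^{-1}I$
in $\R^{\beta d}$;
\item for $i=j$ they are identically distributed, with nonsingular covariance
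in $\R^d$.
\end{itemize}
\end{defn}

\subsection{Main Result}

In Definition \ref{def:data} we take $\beta=1$. Set
\begin{equation}\label{eq:N}
 T(s)=\bigg(\frac{e^{-\frac23s^{3/2}}}{4\sqrt\pi\,s^{3/4}}\bigg)^{\beta},\qquad
 \mathcal N(s)=\frac{2\pi^{d/2}}{\Gamma(d/2)}
 \Big(\frac{\beta N^{1/3}s}{\pi}\Big)^{k/2}T(s).
\end{equation}
Let $s_N\sim(\frac k{4\beta}\log N)^{2/3}$ be the largest solution of
$\mathcal N(s)=1$, and let
\[
 E_y=2+N^{-2/3}\Big(s_N+\frac y{\beta\sqrt{s_N}}\Big),\qquad y\in\R.
\]

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:x} and \ref{as:f} hold, and that
\[
 s_N^{1/4}\big(N^{1/3}(\sqrt{\lambda_e}-1)-\sqrt{s_N}\big)\to w\in[-\infty,\infty].
\]
\begin{itemize}
\item (Subcritical case) If $w=-\infty$, in particular if $\lambda_e\le1$, then
$\p(\Lambda\le E_y)\to\exp(-e^{-y})$.
\item (Critical case) If $w\in\R$, then
\[
 \p(\Lambda\le E_y)\to\Phi(-w)\exp(-e^{-y}),\qquad
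 \frac{N^{2/3}(\Lambda-E_0)}{2s_N^{1/4}}\Rightarrow\max(Z+w,0).
\]
\item (Supercritical case) If $w=\infty$, then
\[
 \sqrt{\frac{N\lambda_e}{2(\lambda_e-1)}}
 \Big(\Lambda-\sqrt{\lambda_e}-\frac1{\sqrt{\lambda_e}}\Big)\Rightarrow Z.
\]
\end{itemize}
In all cases, the law of $\widehat u$ converges to
$\Phi(w)\delta_{u_*}+\Phi(-w)\,\mathrm{Unif}(\Sp)$.
\end{thm}

\begin{thm}\label{thm:indep}
Suppose that Assumptions \ref{as:x} and \ref{as:f} hold and that $\lambda_e<1$
is fixed. Fix $n$ and $c>0$. For deterministic $u^1,\dots,u^n\in\Sp$, which may
depend on $N$, set $\xi_i=N^{2/3}(\mu_1(H(u^i))-2)$.
\begin{itemize}
\item If $|u^i-u^j|\ge N^{-1/6+c}$ for all $i\ne j$, then $\xi_1,\dots,\xi_n$
converge jointly to independent GOE Tracy--Widom variables.
\item If $|u^1-u^2|=o(N^{-1/6})$, then $\xi_1-\xi_2\to0$ in probability.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:pencil}
For a Wigner pencil, $\p(\Lambda\le E_y)\to\exp(-e^{-y})$. In particular, let
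$A=N^{-1/2}(a_{ij})$, where the $a_{ij}$ are i.i.d.\ with a fixed complex law,
all moments finite, $\E a_{ij}=\E a_{ij}^2=0$, and $\E|a_{ij}|^2=1$. Then its
numerical radius $r(A)=\max_{|v|=1}|v^*Av|$ satisfies
\[
 \p\Big(2\sqrt{s_N}\big(N^{2/3}(\sqrt2\,r(A)-2)-s_N\big)\le y\Big)\to\exp(-e^{-y}),
 \qquad s_Ne^{\frac43s_N^{3/2}}=\frac{N^{1/6}}{4\sqrt{2\pi}}.
\]
\end{thm}

The second statement is the case $H^1=(A+A^*)/\sqrt2$,
$H^2=\ii(A-A^*)/\sqrt2$ of the first.

\begin{rem}\label{rem:emp}
Theorem \ref{thm:main} remains true if each $f\in\mathcal F$ is standardized by
its empirical mean and variance over the entries of $Y$; see Step 2 in
Appendix \ref{app:comp}. The statistic can then be computed without knowing
$P_0$, and $1-\exp(-\mathcal N(N^{2/3}(\Lambda-2)))$ is an asymptotically exact
$p$-value for the hypothesis $\lambda=0$.
\end{rem}

\section{Outline of the Proof - Gaussian Noise}\label{sec:null}

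Let $G(u)=\sum u_aG^a$, where the $G^a$ are independent GOE or GUE matrices with
off-diagonal variance $1/N$ and diagonal variance $2/(\beta N)$. For a closed set
$B\subset\Sp$, write $\Lambda_B(H)=\max_{u\in B}\mu_1(H(u))$, and let $|B|$ be its
normalized measure. We call $B$ \emph{polyhedral} if its boundary lies in finitely
many great subspheres of dimension $k-1$. Polyhedral sets do not depend on $N$.
The propositions of this section are proved in Appendix \ref{app:gauss}.

\subsection{Counting Local Maxima}

Fix $u_0\in\Sp$ and write $u=u_0\cos\alpha+\omega\sin\alpha$, where $\omega$ is a
unit vector in $u_0^\perp\cong\R^k$. Consider
$H(u)=G(u)+\theta\ip u{u_0}xx^T$ with $\theta\ge0$. In a basis that begins with
the top eigenvector of $H(u_0)$,
\begin{equation}\label{eq:block}
 H(u)=\begin{pmatrix}
 \mu\cos\alpha+\ip\gamma\omega\sin\alpha&(g\omega)^*\sin\alpha\\
 g\omega\sin\alpha&D\cos\alpha+G'(\omega)\sin\alpha\end{pmatrix}.
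\end{equation}
Here $H(u_0)=\mu\oplus D$ with $\mu=\mu_1(H(u_0))$. The vector $\gamma\in\R^k$, the
$(N-1)\times k$ matrix $g$, and the pencil $G'$ collect the corners, first
columns, and minors of $k$ independent Gaussian ensembles. They are independent
of each other and of $(\mu,D)$.

Let $E=E_{y+o(1)}$ with $y$ fixed. For $\theta=0$, let $\p^\circ$ be the law of $G$
conditioned on $\mu>E$ and $\gamma=0$.

\begin{prop}\label{prop:KR}
Let $B$ be polyhedral. Let $\mathcal P$ be a Borel property of a point $u$ and of
the function $\mu_1(G(\cdot))$, invariant under rotations of $\Sp$. The expected
number of local maxima $u\in B$ of this function that have height above $E$ and
property $\mathcal P$ is
\[
 |B|\,e^{-y}\,\p^\circ(u_0\text{ has }\mathcal P)+o(1).
\]
Moreover, $\p(\Lambda_B(G)>E)\le|B|e^{-y}+o(1)$.
\end{prop}

\subsection{Absence of Clustering}

Set $\kappa_N=E_0-2$ and $\alpha_0=N^{-1/6+3\eps}$.

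\begin{prop}\label{prop:cluster}
Consider \eqref{eq:block} either under $\p^\circ$, or without conditioning and
with any $\theta\ge0$. Let $0<\delta\le\pi/2$. With probability $1-o(1)$, for all
$u$ with $\alpha\le\alpha_0$,
\begin{equation}\label{eq:inner}
 \mu_1(H(u))\le\max\big\{2+\tfrac12\kappa_N,\
 (\mu\vee2)+|\gamma|\sin\alpha-N^{-1/3}\sin^2\alpha\big\}.
\end{equation}
With probability at least $1-C\delta^ke^{-y}-o(1)$, for all $u$ with
$\alpha_0\le\alpha\le\delta$,
\begin{equation}\label{eq:outer}
 \mu_1(H(u))\le\max\big\{E,\
 (\mu\vee2)+|\gamma|\sin\alpha-\tfrac18\alpha^2\sin^2\alpha\big\}.
\end{equation}
\end{prop}

Under $\p^\circ$, both right sides are smaller than $\mu$ when $\alpha>0$. Let
$\mathcal P$ be the property of being the strict maximum within geodesic distance
$\delta$. A polyhedral set $B$ of diameter at most $\delta$ contains at most one
such point. The two propositions therefore give
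\begin{equation}\label{eq:cell}
 \p(\Lambda_B(G)>E)=|B|e^{-y}\big(1+O(\delta^ke^{-y})\big)+o(1).
\end{equation}

\subsection{Asymptotic Independence}

\begin{prop}\label{prop:indep}
Fix $n$ and $c>0$, and let $\eps$ be small compared to $c$. Let
$B_1,\dots,B_n\subset\Sp$ be closed sets at mutual distance at least
$N^{-1/6+c}$, and let $F_i:\R\to[0,1]$ be smooth with $|F_i'|\le N^{2/3+\eps}$.
Then
\[
 \E\prod_iF_i(\Lambda_{B_i}(G))=\prod_i\E F_i(\Lambda_{B_i}(G))+o(1).
\]
If the $B_i$ stay at a fixed positive distance from $\pm u_*$, both products may
include a further factor $F_0(\mu_1(G(u_*)+\theta xx^T))$ of the same kind.
\end{prop}

Let $B_1,\dots,B_n$ be polyhedral with disjoint interiors. After removing a
polyhedral set of arbitrarily small measure, we can split them into disjoint closed
polyhedral cells of diameter at most $\delta$ that avoid $\pm u_*$. The removed set
is controlled by Proposition \ref{prop:KR}. Apply Proposition \ref{prop:indep} and
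\eqref{eq:cell} to the cells, and let $\delta\to0$ after $N\to\infty$. This yields
\begin{equation}\label{eq:joint}
 \p\big(\Lambda_{B_i}(G)\le E_{y_i}\text{ for all }i\big)
 \to\exp\Big(-\sum_i|B_i|e^{-y_i}\Big),
\end{equation}
and shows that this event is asymptotically uncorrelated with the factor $F_0$.

\section{Outline of the Proof - Spike and Universality}\label{sec:spike}

\subsection{The Spiked Gaussian Pencil}

Let $H^G(u)=G(u)+\theta\ip u{u_*}xx^T$. We use \eqref{eq:block} with $u_0=u_*$, so
that $\mu=\mu_1(H^G(u_*))$. Let $L=2$ if $\theta\le1$ and $L=\theta+\theta^{-1}$
otherwise, and set
\[
 \vartheta=\max(\theta-1,N^{-1/3}),\qquad\sigma=\sqrt{\vartheta/N}.
\]
The following estimates are of a familiar type \cite{KY13}. We need the first one
very close to $\theta=1$ and the second one uniformly in $u$, so we prove both in
Appendix \ref{app:gauss}.

\begin{prop}\label{prop:spike}
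Let $\beta=1$.
\begin{enumerate}
\item[(i)] If $N^{1/3}(\theta-1)\to\infty$, then
$(\mu-L)/\sqrt{2(1-\theta^{-2})/N}\Rightarrow Z$.
\item[(ii)] W.o.p., $\mu_1(G(u)+txx^T)\le\mu_1(G(u))+N^{-2/3-\eps}$ for all
$u\in\Sp$ and $t\le1-N^{-1/3+5\eps}$. For each closed $B$, we have
$\Lambda_B(H^G)\ge\Lambda_B(G)-O_\prec(N^{-1})$.
\end{enumerate}
\end{prop}

Suppose first that $w<\infty$. If $w$ is finite, (i) gives
\begin{equation}\label{eq:mu}
 N^{2/3}(\mu-E_0)/(2s_N^{1/4})\Rightarrow Z+w .
\end{equation}
If $w=-\infty$, the left side tends to $-\infty$ by monotonicity in $\theta$. In
both cases $N^{2/3}|\mu-E_0|\to\infty$ in probability.

For $\alpha\ge\alpha_0$ we have $\theta\cos\alpha\le1-N^{-1/3+5\eps}$, so (ii)
applies. Since $N^{1/3}|\gamma|^2=O_\p(N^{-2/3})$, it follows from
\eqref{eq:inner} that
\[
 \mu\le\max_{\alpha\le\alpha_0}\mu_1(H^G(u))
 \le\max(\mu,2+\tfrac12\kappa_N)+O_\p(N^{-2/3}).
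\]
Hence $\Lambda_\Sp(H^G)=\max(\mu,E_0)+O_\p(N^{-2/3})$. Together with
\eqref{eq:mu}, this gives the limit $\max(Z+w,0)$.

Now let $B$ be polyhedral with $u_*\notin\partial B$. Up to an event of probability
$o(1)$, the event $\{\Lambda_B(H^G)\le E_y\}$ equals $\{\Lambda_B(G)\le E_y\}$ if
$u_*\notin B$, and equals $\{\Lambda_B(G)\le E_y,\ \mu\le E_0\}$ if $u_*\in B$.
Therefore
\begin{equation}\label{eq:joint2}
 \p\big(\Lambda_{B_i}(H^G)\le E_{y_i}\text{ for all }i\big)
 \to\Phi(-w)\exp\Big(-\sum_i|B_i|e^{-y_i}\Big),
\end{equation}
where the factor $\Phi(-w)$ is omitted if no $B_i$ contains $u_*$.

Suppose next that $w=\infty$, so that $(L-E_0)/\sigma\to\infty$ and
$\sigma\gg N^{-2/3}$. On the hemisphere $\alpha\ge\pi/2$ we have $H^G\le G$. On the
other hemisphere, apply Proposition \ref{prop:cluster} with $\delta=\pi/2$ and $y$
large. We obtain, for every fixed closed $B\not\ni u_*$,
\begin{equation}\label{eq:super}
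 \Lambda_\Sp(H^G)=\mu+o_\p(\sigma),\qquad
 (\Lambda_B(H^G)-L)/\sigma\to-\infty\ \text{ in probability}.
\end{equation}

\subsection{Green Function Comparison}

For a Wigner pencil we put $\theta=0$ and $x=0$. Set $\ell=N^{-\eps}\sigma$. The
next proposition is proved in Appendix \ref{app:comp}.

\begin{prop}\label{prop:comp}
Let $H$ satisfy Assumptions \ref{as:x} and \ref{as:f}, or be a Wigner pencil. Fix
$n$. For closed sets $B_1,\dots,B_n\subset\Sp$, possibly depending on $N$, and
levels with $|\tau_i-L|\le N^{\eps/2}\sigma$,
\begin{multline*}
 \p\big(\Lambda_{B_i}(H^G)\le\tau_i-4\ell\ \forall i\big)-o(1)
 \le\p\big(\Lambda_{B_i}(H)\le\tau_i\ \forall i\big)\\
 \le\p\big(\Lambda_{B_i}(H^G)\le\tau_i+4\ell\ \forall i\big)+o(1).
\end{multline*}
\end{prop}

\subsection{Proof of Theorems \ref{thm:main}--\ref{thm:pencil}}

In each case $\ell$ is negligible on the scale of the fluctuations, so the limit
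laws above pass from $H^G$ to $H$. This proves Theorem \ref{thm:pencil} and the
statements on $\Lambda$ in Theorem \ref{thm:main}.

For $\widehat u$, let $B\not\ni u_*$ be polyhedral, and let $B'$ be the closure of
its complement. Then
\[
 \p(\Lambda_B(H)>\Lambda_{B'}(H))\le\p(\widehat u\in B)
 \le\p(\Lambda_B(H)\ge\Lambda_{B'}(H)).
\]
By \eqref{eq:joint2} or \eqref{eq:super}, both bounds tend to $\Phi(-w)|B|$.

In Theorem \ref{thm:indep}, Propositions \ref{prop:comp} and \ref{prop:spike}(ii)
with $B_i=\{u^i\}$ reduce the joint law to that for $G$. The first claim follows
from Proposition \ref{prop:indep} and the Tracy--Widom limit for the GOE. For the
second, Lemma \ref{lem:lip} shows that the joint limit of $(\xi_1,\xi_2)$ is
supported on the diagonal. \qed

\section{Conclusion and Future Works}\label{sec:conc}

We determined the limiting law of the largest eigenvalue after optimization over a
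finite-dimensional space of entrywise transformations. Below the transition, the
optimization changes the universality class. It also delays the transition and
makes it discontinuous. Above the transition, it leaves the limit unchanged.

We have not treated growing $d$, nonsmooth families such as all threshold
functions, or rectangular data. We prove no rate of convergence, and we expect it
to be logarithmic. We also do not claim that the delay of the transition is
unavoidable for tests other than $\Lambda$.

\appendix

\section{Preliminary Estimates}

We use the following known results. In (K2)--(K4) and Lemma \ref{lem:edge}, $G$ is
a single GOE or GUE matrix, $n(t)$ is the number of its eigenvalues above $t$, and
$\bar n(t)=N\varrho([t,\infty))$. Its $(N-1)\times(N-1)$ minor is
$\sqrt{1-1/N}$ times a Gaussian ensemble, so the same estimates apply to the minor.

\medskip\noindent\textbf{(K1) Local law} \cite[Theorems 2.12, 2.15, and (2.33)]{BEKYY}.
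Let $V$ be Hermitian with independent centered entries, bounded moments of
$\sqrt NV_{ij}$, and variances $S_{ij}\asymp N^{-1}$ with $\sum_jS_{ij}=1$. For
deterministic unit vectors $\mathsf a,\mathsf b$ and bounded $z$ with
$\im z\ge N^{-1+\eps}$,
\[
 \ip{\mathsf a}{(V-z)^{-1}\mathsf b}-m(z)\ip{\mathsf a}{\mathsf b}
 \prec\sqrt{\frac{\im m(z)}{N\im z}}+\frac1{N\im z}.
\]
For bounded real $z\ge2+N^{-2/3+\eps}$, the bound is $N^{-1/2}(z-2)^{-1/4}$.
Moreover, the eigenvalues are rigid: $\mu_j(V)-\bar\mu_j\prec N^{-2/3}$, where
$\varrho([\bar\mu_j,2])=j/N$.

\medskip\noindent\textbf{(K2) Counting function.} Uniformly in $t\in\R$ and $q\ge2$,
\[
 \|n(t)-\bar n(t)\|_{L^q}\le C\big(\sqrt{q\bar n(t)}+q\big),\qquad
 \|n(t)-\bar n(t)\|_{L^2}^2\le C\log(2+\bar n(t)).
\]
For the GUE, $n(t)$ is a sum of independent Bernoulli variables with mean
$\bar n(t)+O(1)$ \cite{GT} and logarithmic variance \cite{Gus}. For the GOE, use the
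theorem of \cite{FR}: the even-numbered points in the union of the spectra of
independent GOE matrices of sizes $N$ and $N+1$, with the same entry variances,
form a GUE spectrum. The two GOE counts have means within $1$ of each other by
interlacing, and Jensen's inequality transfers the bounds.

\medskip\noindent\textbf{(K3) Upper tail.} If $s\to\infty$ and $s\le\log N$, then
$\p(\mu_1(G)>2+sN^{-2/3})\sim T(s)$. For the GUE see \cite{EKS}. For the GOE, the
expected characteristic polynomial is a Hermite polynomial, and the joint
eigenvalue density gives
\[
 \p(n(t)\text{ is odd})=\Big(\frac{\Gamma(\frac{N+1}2)}{2\Gamma(\frac N2)}\Big)^{1/2}
 \int_{t\sqrt{N/2}}^\infty\psi_{N-1},
\]
where $\psi_j$ is the $j$-th orthonormal Hermite function. At $t=2+sN^{-2/3}$, this is
asymptotic to $\frac12\int_s^\infty\mathrm{Ai}\sim T(s)$, by the uniform Airy
asymptotics of $\psi_j$ \cite[Chapter 11]{Olv}. By \cite{FR}, $\p(n(t)\ge2)$ is at
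most the GUE tail, which is negligible.

\medskip\noindent\textbf{(K4) Monotonicity.} The density of the ordered eigenvalues is
log-supermodular, since $\partial_i\partial_j\log(\mu_i-\mu_j)>0$. Hence the law of
$(\mu_2,\dots,\mu_N)$ given $\mu_1=t$ is stochastically increasing in $t$ \cite{KR}.
It dominates their law given $\mu_1\le t$. It is dominated by its limit as
$t\to\infty$, which is the law of the spectrum of the minor.

\begin{lem}\label{lem:edge}
Let $\kappa$ be bounded with $\nu=N\kappa^{3/2}\to\infty$. Set $z=2+\kappa$ and
$\varphi(t)=(z-\min(t,2+\kappa/2))^{-1}$. Let $g$ be an independent $N\times k$
Gaussian matrix with entries of variance $1/N$. For $2\le q\le\nu$,
\begin{equation}\label{eq:moment}
 \|g^*\varphi(G)g+m(z)I\|_{L^q}\le C\sqrt{\kappa q/\nu}.
\end{equation}
Also, $N^{-1}\Tr\varphi(G)=-m(z)+o_\p(\sqrt{\kappa/\nu})$ and
$N^{-1}\Tr\varphi(G)^2=m'(z)(1+o_\p(1))$.
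\end{lem}

We recall that $-m(z)=1-\sqrt\kappa+O(\kappa)$ and $m'(z)\asymp\kappa^{-1/2}$.

\begin{proof}
For $p=1,2$,
\[
 \frac1N\Tr\varphi(G)^p-\int\varphi^p\,d\varrho
 =\frac pN\int_{-\infty}^{2+\kappa/2}\frac{n(t)-\bar n(t)}{(z-t)^{p+1}}\,dt .
\]
Since $\bar n(t)\le CN(2-t)_+^{3/2}$, Minkowski's inequality and (K2) bound its
$L^q$ norm by $C\kappa^{1-p}\sqrt{\kappa q/\nu}$ and its $L^2$ norm by
$C\kappa^{1-p}\sqrt{\kappa\log\nu}/\nu$. This proves the statements on traces. Given
$G$, the Hanson--Wright inequality bounds the $L^q$ norm of
$g^*\varphi(G)g-N^{-1}\Tr\varphi(G)\,I$ by
$CN^{-1}(\sqrt{q\Tr\varphi(G)^2}+q/\kappa)$. This gives \eqref{eq:moment}.
\end{proof}

\begin{lem}\label{lem:sum}
Let $A$ be a Hermitian matrix of size $N$ or $N-1$ whose eigenvalues $\mu_j$ are rigid
as in (K1). Let $\zeta$ be an independent Gaussian vector with entries of variance
$1/N$, and let $\zeta_j$ be its coordinates in the eigenbasis of $A$. With
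$J=N^{2\eps}$, w.o.p., for all $z\ge2-N^{-2/3+\eps}$,
\begin{equation}\label{eq:sum}
 \sum_{j\le J}|\zeta_j|^2\le N^{-1+3\eps},\qquad
 \sum_{j>J}\frac{|\zeta_j|^2}{z-\mu_j}\le1+N^{-1/3+\eps}.
\end{equation}
Consequently, w.o.p.,
\begin{equation}\label{eq:stick}
 \zeta^*(z-A)^{-1}\zeta\le1+2N^{-1/3+4\eps}\quad\text{for all }z\ge\mu_1+N^{-2/3-\eps}.
\end{equation}
\end{lem}

\begin{proof}
The first bound is a Gaussian tail estimate. In the second it suffices to take the
smallest $z$. For $j>J$ we have $z-\mu_j\asymp2-\bar\mu_j\asymp(j/N)^{2/3}$. Replacing
$|\zeta_j|^2$ by $1/N$ costs $O_\prec(N^{-1/3})$, and replacing $z-\mu_j$ by
$2-\bar\mu_j$ costs $O(N^{-1/3+\eps}J^{-1/3})$. The resulting sum is at most
$\int(2-t)^{-1}d\varrho(t)=1$.
\end{proof}

At $z=\mu_1+N^{-2/3-\eps}$, the left side of \eqref{eq:stick} is Lipschitz in
$(A,\zeta)$ on bounded sets, with constant $N^C$. By a net argument, \eqref{eq:stick}
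therefore holds simultaneously for $A=G'(u)$ and $\zeta=g\omega$, for all $u$ and
$\omega$. The same is true for $A=G(u)$.

\begin{lem}\label{lem:lip}
If $P$ is Hermitian and independent of the Gaussian pencil $G$, then
$\|\mu_1(G(u)+P)-\mu_1(G(u')+P)\|_{L^q}\le C_qN^{-1/2}|u-u'|$ for $u,u'\in\Sp$.
\end{lem}

\begin{proof}
Along a unit speed geodesic, the derivative is almost everywhere $v^*G(\dot u)v$, where
$v$ is the top eigenvector of $G(u)+P$. Since $\dot u\perp u$, the matrix $G(\dot u)$ is
independent of $v$. The derivative is thus centered Gaussian with variance
$2/(\beta N)$. Apply Minkowski's inequality.
\end{proof}

\section{Proof of Main Results - Gaussian Pencils}\label{app:gauss}

\subsection{Proof of Proposition \ref{prop:KR}}

The local maxima of $\mu_1(G(u))$ correspond almost surely to those of the smooth
Gaussian field $v^*G(u)v$ on the product of $\Sp$ and the projective space. We apply the
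Kac--Rice formula with weights \cite[Theorem 6.4]{AW}. It extends from continuous to
Borel weights because both of its sides are finite measures.

At $(u_0,e_1)$, the gradient consists of $\gamma$ and twice the off-diagonal part of the
first column of $G(u_0)$. It is nondegenerate and independent of the value and the
Hessian. At a critical point, in the notation of \eqref{eq:block}, the Hessian is the
real form
\[
 (\omega,v)\mapsto-\mu|\omega|^2+4\re(v^*g\omega)-2v^*(\mu-D)v .
\]
Set $K=\re\,g^*(\mu-D)^{-1}g$. The Hessian is negative definite exactly when $D<\mu$
and $\mu I-2K>0$, and its determinant then has absolute value
$\det(2(\mu-D))^\beta\det(\mu I-2K)$.

The Kac--Rice formula for a single matrix shows that the first factor, with the volume
of the projective space and the density of the $v$-gradient, turns the law of $(\mu,D)$
into that of the top eigenvalue and the remaining block of a Gaussian ensemble. The
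density of $\gamma$ at $0$ is $(\beta N/4\pi)^{k/2}$. The expected number is therefore
\begin{equation}\label{eq:KR}
 |B|\,\frac{2\pi^{d/2}}{\Gamma(d/2)}\Big(\frac{\beta N}{4\pi}\Big)^{k/2}\p(\mu>E)\,
 \E^\circ\big[\det{}_+(\mu I-2K)\,\mathbf 1_{\mathcal P}\big],
\end{equation}
where $\det_+$ is the determinant on positive definite matrices and $0$ elsewhere. We
claim that
\begin{equation}\label{eq:det}
 (2\sqrt{\kappa_N})^{-k}\det{}_+(\mu I-2K)\to1\quad\text{in }L^1(\p^\circ).
\end{equation}

The determinant is at most $\mu^k$. By (K3) and the Cauchy--Schwarz inequality, the event
$\mu>2+C_0\kappa_N$ is negligible in \eqref{eq:det} if $C_0$ is large. Condition on
$\mu=2+\kappa$ with $E-2<\kappa\le C_0\kappa_N$. In the eigenbasis of $D$, the matrix $K$
is increasing in the eigenvalues of $D$. By (K4) and interlacing, there is a coupling in
which
\[
 \sum_{j=1}^{N-1}\varphi(\mu_{j+1}^-)\re g_j^*g_j\ \le\ K\ \le\
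 \sum_{j=1}^{N-1}\varphi(\mu_j^+)\re g_j^*g_j .
\]
Here $g_j$ are the rows of $g$, $\mu^+$ is the spectrum of a Gaussian ensemble, and
$\mu^-$ is such a spectrum conditioned on $\mu_1\le\mu$. The upper bound holds on the
event $\mu_1^+\le2+\kappa/2$. Both this event and the conditioning event have probability
$1-o(1)$.

Each sum differs from the real part of the form in Lemma \ref{lem:edge} by one term, of
size $O(1/(N\kappa))=o(\sqrt\kappa)$ in $L^q$. Both sums are thus
$(1-\sqrt\kappa)I+o(\sqrt\kappa)$ in every fixed $L^q$. Hence
$(\mu I-2K)/(2\sqrt\kappa)\to I$ in probability, and the lower bound on $K$ gives uniform
integrability of the normalized determinant. Finally, $\kappa/\kappa_N\to1$ in
$\p^\circ$-probability by (K3). This proves \eqref{eq:det}.

By \eqref{eq:det} and (K3), the quantity \eqref{eq:KR} equals
$|B|\,\mathcal N(N^{2/3}(E-2))\,(\p^\circ(\mathcal P)+o(1))$, and
$\mathcal N(N^{2/3}(E-2))\to e^{-y}$. This is the first statement.

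On a great subsphere of dimension $k-1$, the same computation at the same level $E$
gives an expected number $N^{-1/6+o(1)}$. (For $k=1$, use (K3).) Thus, with probability
$1-o(1)$, the level $E$ is not exceeded on $\partial B$. On that event,
$\Lambda_B(G)>E$ forces a local maximum in $B$ above $E$. This gives the second
statement. \qed

\subsection{Proof of Proposition \ref{prop:cluster}}

The ordered eigenvalues of $D$ are stochastically dominated by those of a Gaussian
minor. Under $\p^\circ$ this is (K4). Without conditioning, it follows by interlacing
with the compression of $H(u_0)$ to $x^\perp$.

The law of $(g,G')$ is rotation invariant, so we may take the eigenvectors of $D$ to be
Haar distributed and independent of everything else. Using the same eigenvectors, we
construct a Gaussian minor $G'(u_0)\ge D$ independent of $g$ and of
$(G'(\omega))_\omega$. For $\alpha\le\pi/2$, the lower block in \eqref{eq:block} is then
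at most $G'(u)$, and $G'$ is an unconditioned Gaussian pencil independent of $g$.

Suppose that $G'(u)<z$, and set $Q=(g\omega)^*(z-G'(u))^{-1}g\omega$. Since $Q$ decreases
in $z$, the Schur complement gives
\[
 \mu_1(H(u))\le\max\{z,\ \mu\cos\alpha+|\gamma|\sin\alpha+Q\sin^2\alpha\}.
\]
Moreover,
\[
 \mu\cos\alpha+\sin^2\alpha\le(\mu\vee2)-(1-\cos\alpha)^2
 \le(\mu\vee2)-\tfrac14\alpha^2\sin^2\alpha .
\]
It remains to show that $Q\le1+\alpha^2/8$ at $z=E$ in the range of \eqref{eq:outer}, and
that $Q\le1-N^{-1/3}$ at $z=2+\kappa_N/2$ in the range of \eqref{eq:inner}.

The cap $\{\alpha\le\delta\}$ lies in a polyhedral set of measure at most $C\delta^k$. By
Proposition \ref{prop:KR} and interlacing, $\mu_1(G'(u))\le E-N^{-2/3-\eps}$ on the cap
with probability at least $1-C\delta^ke^{-y}-o(1)$. Then \eqref{eq:stick} gives
$Q\le1+2N^{-1/3+4\eps}\le1+\alpha_0^2/8$, which proves \eqref{eq:outer}.

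For \eqref{eq:inner}, let $P=(1-N^{-1/3})^{-1}gg^*$. It suffices to show that
\begin{equation}\label{eq:aux}
 \mu_1(G'(u)+P)<2+\kappa_N/2\quad\text{for all }u\text{ with }\alpha\le\alpha_0 .
\end{equation}
Apply Lemma \ref{lem:edge} with $\kappa=\kappa_N/4$, so that $\nu\asymp\log N$, and with
$q$ a small multiple of $\nu$. By Markov's inequality and (K3), there is $c_0>0$,
independent of $\eps$, such that for each fixed $u$, with probability at least
$1-N^{-c_0}$,
\[
 G'(u)\le2+\kappa/2,\qquad g^*(2+\kappa-G'(u))^{-1}g\le(1-\sqrt\kappa/2)I .
\]
Since $\sqrt\kappa\gg N^{-1/3}$, these imply $\mu_1(G'(u)+P)<2+\kappa_N/4$.

The cap $\{\alpha\le\alpha_0\}$ has a net of mesh $N^{-1/6-\eps}$ with $O(N^{4k\eps})$
points. If $4k\eps<c_0$, the last bound holds on this net with probability $1-o(1)$. By
Lemma \ref{lem:lip} and a second net of mesh $N^{-2}$, the value of $\mu_1(G'(u)+P)$ at
every point of the cap is within $O_\prec(N^{-2/3-\eps})$ of a value on the first net.
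This proves \eqref{eq:aux}. \qed

\subsection{Proof of Proposition \ref{prop:indep}}

\emph{Overlaps.} Let $A,\widetilde A$ be independent Gaussian ensembles, and let
$A'=rA+\sqrt{1-r^2}\widetilde A$. Call a unit eigenvector an \emph{edge eigenvector} if
its eigenvalue is at least $2-N^{-2/3+\eps}$. We claim that if $1-r\ge N^{-1/3+2\eps}$,
then w.o.p.
\begin{equation}\label{eq:overlap}
 |\ip av|^2\le8N^{-1+3\eps}(1-r)^{-3}
\end{equation}
for all edge eigenvectors $a$ of $A$ and $v$ of $A'$.

The case $r=-1$ is trivial. Otherwise let $z_a,z_v$ be the two eigenvalues, and decompose
$A'$ with respect to $a$ and $a^\perp$. Its minor has rigid eigenvalues $\mu_j$ by
interlacing. Its off-diagonal column is $\sqrt{1-r^2}\zeta$, with $\zeta$ Gaussian and
independent of the minor. The eigenvector equation gives
\[
 z_v-rz_a-\sqrt{1-r^2}\,a^*\widetilde Aa=(1-r^2)\sum_j\frac{|\zeta_j|^2}{z_v-\mu_j},
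 \qquad
 \frac1{|\ip av|^2}=1+(1-r^2)\sum_j\frac{|\zeta_j|^2}{(z_v-\mu_j)^2}.
\]
Note that $2-2r-(1-r^2)=(1-r)^2$ and $a^*\widetilde Aa\prec N^{-1/2}$. By \eqref{eq:sum},
the terms with $j\le J$ contribute at least $(1-r)^2/2$ to the right side of the first
identity. The Cauchy--Schwarz inequality and the second identity yield
\[
 \tfrac14(1-r)^4\le(1-r^2)N^{-1+3\eps}|\ip av|^{-2},
\]
which proves \eqref{eq:overlap}.

If $|r|$ is bounded away from $1$, then $1-rz_a+r^2$ is bounded below for every eigenvalue
$z_a$ of $A$. The same argument then gives $|\ip av|^2\le CN^{-1+3\eps}$ for all
eigenvectors $a$ of $A$. Given $A$, the law of $A'$ is invariant under sign changes of
these eigenvectors. By Hoeffding's inequality, w.o.p.,
\begin{equation}\label{eq:overlap2}
 |\ip{a'}v|^2\le N^{-1+4\eps}\quad\text{for any given $A$-measurable unit vector }a'.
\end{equation}

\emph{Interpolation.} Let $G_i=\sqrt t\,G+\sqrt{1-t}\,\widetilde G_i$, where the
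$\widetilde G_i$ are independent copies of $G$. The function $\Lambda_{B_i}$ is Lipschitz.
Its gradient at $G_i$ is almost surely $u_i\otimes v_iv_i^*$, where $u_i$ is the maximizer
and $v_i$ is the top eigenvector of $G_i(u_i)$. Gaussian integration by parts, applied
after mollification, gives
\[
 \frac d{dt}\E\prod_iF_i(\Lambda_{B_i}(G_i))
 =\frac2{\beta N}\sum_{i<j}\E\Big[F_i'F_j'\,\ip{u_i}{u_j}\,|\ip{v_i}{v_j}|^2
 \prod_{l\ne i,j}F_l\Big].
\]
There are no terms with $i=j$, because the law of each $G_i$ does not depend on $t$.

Take nets of mesh $N^{-10}$ in the $B_i$. For net points $u\in B_i$ and $u'\in B_j$, the
bound \eqref{eq:overlap} applies with $r=t\ip u{u'}$, and
$1-r\ge\frac14(1-t+N^{-1/3+2c})$. By rigidity, $v_i$ is within $N^{-5}$ of the span of the
edge eigenvectors at the nearest net point, and there are at most $N^{2\eps}$ of them. The
integral of the derivative is thus bounded by
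\[
 N^{-2/3+C\eps}\int_0^1(1-t+N^{-1/3+2c})^{-3}dt\le N^{-4c+C\eps}=o(1).
\]
For the factor $F_0$, use \eqref{eq:overlap2} with $A=G_0(u_*)$ and with $a'$ the top
eigenvector of $A+\theta xx^T$. \qed

\subsection{Proof of Proposition \ref{prop:spike}}

By rotation invariance we may take $x=\zeta/|\zeta|$, where $\zeta$ is an independent
Gaussian vector with entries of variance $1/N$. Since $|\zeta|^2=1+O_\prec(N^{-1/2})$, the
bound \eqref{eq:stick} gives $t\,x^T(z-G(u))^{-1}x<1$ at $z=\mu_1(G(u))+N^{-2/3-\eps}$. This
is the upper bound in (ii). For the lower bound, test $H^G$ with a maximizing pair $(u,v)$
for $\Lambda_B(G)$. This pair is independent of $x$, so $\ip xv^2\prec N^{-1}$.

For (i), fix $t\in\R$ and set $z=2+\kappa=L+t\sqrt{2(1-\theta^{-2})/N}$. With probability
$1-o(1)$ we have $G(u_*)\le2+\kappa/2$. On that event, $\mu<z$ if and only if
$\zeta^T(\varphi(G(u_*))-\theta^{-1})\zeta<0$. Given $G$, this form is a sum of independent
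variables. We have $m(L)=-\theta^{-1}$ and $m'(L)=(\theta^2-1)^{-1}$. By
Lemma \ref{lem:edge}, the conditional variance and mean of the form are
\[
 \varsigma^2(1+o_\p(1))\quad\text{and}\quad-(t+o_\p(1))\varsigma,\qquad\text{where }\
 \varsigma^2=\frac2{N\theta^2(\theta^2-1)}\asymp\frac\kappa\nu .
\]
Each summand has size $O(1/(N\kappa))=o(\varsigma)$. Lyapunov's theorem gives
$\p(\mu<z)\to\Phi(t)$. \qed

\section{Proof of Main Results - Universality}\label{app:comp}

We prove Proposition \ref{prop:comp}. Let $V=H-\E H$. For $t\in[0,1]$, form $V_t$ by taking
each entry vector $(V_{ij}^a)_a$ independently from $V$ with probability $t$, and from $G$
otherwise. Set
\[
 H_t(u)=V_t(u)+\theta\ip u{u_*}xx^T,\qquad R(z)=(H_t(u)-z)^{-1},
\]
so that $H_0=H^G$. We also set
\[
 \Psi=(N\sigma)^{-1}=\sigma/\vartheta,\qquad\eta=N^\eps\sigma,\qquad
 z_0=L+\ii\eta,\qquad m_0=m(z_0).
\]
Then $cN^{-1/2}\le\Psi\le N^{-1/3}$. Since $\im m_0\asymp\eta/\sqrt{L-2+\eta}$, we have
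$cN^{\eps/2}\Psi\le\im m_0\le CN^\eps\Psi$.

By Assumption \ref{as:f}, the vector $\sqrt N(V^a_{ij})_a$ has covariance
$I+\sqrt Nx_ix_j\mathsf C+O_\prec(N^{-1})$ and third moments $\mathsf T+O_\prec(N^{-1/2})$,
where $\mathsf C$ and $\mathsf T$ are bounded and do not depend on $i,j$. For a Wigner
pencil, the off-diagonal covariances match those of $G$, and the third moments do not depend
on $i<j$.

\medskip\noindent\textbf{Step 1: Local law.}
The variances $S_{ij}$ of $V_t(u)$ have row sums $1+r_i$ with $r_i\prec N^{-1}$, by
Assumption \ref{as:x}. Rescale the entries so that the variances become
$S_{ij}-(r_i+r_j)/N+\sum_lr_l/N^2$. The new matrix satisfies (K1). It differs from $V_t(u)$ by
a matrix with independent centered entries of size $O_\prec(N^{-3/2})$, whose norm is
$O_\prec(N^{-1})$. By the resolvent and Ward identities, the resolvent $R^V$ of $V_t(u)$
satisfies
$R^V_{\mathsf{ab}}(z_0)=m_0\ip{\mathsf a}{\mathsf b}+O_\prec(\Psi)$ for deterministic unit
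vectors.

Call a deterministic unit vector $\mathsf a$ \emph{admissible} if
$\ip{\mathsf a}x\prec N^{-1/2}$. By Assumption \ref{as:x}, the coordinate vectors, the vector
$\mathsf e=N^{-1/2}(1,\dots,1)$, and the unit vector $\mathsf q$ proportional to $(x_i^2)_i$
are admissible. When $x\ne0$ and $\theta_u=\theta\ip u{u_*}\ne0$,
\[
 R_{\mathsf{ab}}=R^V_{\mathsf{ab}}-
 \frac{R^V_{\mathsf ax}R^V_{x\mathsf b}}{\theta_u^{-1}+R^V_{xx}},
\]
and the denominator has imaginary part at least $\frac12\im m_0$ at $z_0$. Hence
$R_{\mathsf{ab}}(z_0)=m_0\ip{\mathsf a}{\mathsf b}+O_\prec(\Psi)$ for admissible vectors. In
particular, w.o.p.,
\begin{equation}\label{eq:im}
 \im R_{\mathsf{aa}}(z_0)\le CN^\eps\Psi .
\end{equation}

Set $\eta_1=N^{-6\eps}\sigma$. If $|z-L|\le3\eta$ and $\im z\ge\eta_1$, then
$|s-z|\ge c(\eta_1/\eta)|s-z_0|$ for all real $s$. The spectral decomposition of
$R(z)-R(z_0)$ and \eqref{eq:im} then give, w.o.p.,
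\begin{equation}\label{eq:local}
 |R_{\mathsf{ab}}(z)-m_0\ip{\mathsf a}{\mathsf b}|\le N^{C\eps}\Psi .
\end{equation}
Next, $-m(L+\eta)\le\min(1,\theta^{-1})-cN^{\eps/2}\Psi$. Applying (K1) at the real point
$L+\eta$, followed by Weyl's inequality, we obtain w.o.p.
\begin{equation}\label{eq:top}
 \mu_1(H_t(u))\le L+\tfrac32\eta .
\end{equation}
These bounds hold simultaneously in $u$, by a net argument. By the resolvent expansion,
\eqref{eq:local} for coordinate vectors persists if one entry is changed by
$O_\prec(N^{-1/2})$.

\medskip\noindent\textbf{Step 2: From $H$ to $H_1$.}
Taylor expansion of the mean gives
\[
 H(u)=H_1(u)+O_\prec(N^{-1/2})\,\mathsf{qq}^T+O_\prec(N^{-1}),
\]
where the last error is in operator norm. The empirical mean and variance of
$\sum_au_af_a(Y_{ij})$ are $O_\prec(N^{-1})$ and $1+O_\prec(N^{-1})$. The standardization in
Remark \ref{rem:emp} thus adds only a term $O_\prec(N^{-1/2})\mathsf{ee}^T$, and we allow this
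term as well.

Let $z=\max(\mu_1(H_1(u)),L-\eta)+\ell$. Every eigenvalue $\mu_j$ of $H_1(u)$ satisfies
$z-\mu_j\ge cN^{-2\eps}|z_0-\mu_j|$. For $\mathsf a\in\{\mathsf q,\mathsf e\}$, the
Cauchy--Schwarz inequality and \eqref{eq:im} give
\[
 \mathsf a^T(z-H_1(u))^{-1}\mathsf a\le CN^{2\eps}\sqrt{\im R_{\mathsf{aa}}(z_0)/\eta}
 \le N^{1/6+C\eps}.
\]
This is much smaller than $N^{1/2}$, so the two rank-one terms cannot move an eigenvalue above
$z$. Conversely, if $\mu_1(H_1(u))\ge L-\eta$, its eigenvector $v$ satisfies
$\ip v{\mathsf a}^2\le C\eta\im R_{\mathsf{aa}}(z_0)\le N^{-1+C\eps}$, and we use it as a test
vector. Hence, above the level $L-\eta$, the largest eigenvalues of $H(u)$ and $H_1(u)$ differ
by at most $\ell+O_\prec(N^{-1})$.

\medskip\noindent\textbf{Step 3: A smooth observable.}
Take a net of mesh $N^{-2}$ in each $B_i$. For a net point $u\in B_i$ and a level
$\tau=\tau_i+O(\ell)$, let
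\[
 X_u=\frac1\pi\int_\tau^{L+2\eta}\im\Tr R(s+\ii\eta_1)\,ds .
\]
If $\mu_1(H_t(u))\ge\tau+\ell$, then $X_u\ge3/4$ by \eqref{eq:top}. If
$\mu_1(H_t(u))\le\tau-\ell$, then by \eqref{eq:im},
\[
 X_u\le C\eta_1(\eta/\ell)^2\im\Tr R(z_0)\le CN^{-\eps}.
\]
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$.
Set
\[
 \Theta=\prod_{i=1}^n\chi\Big(\frac1{\log^2N}\log\sum_{u}e^{X_u\log^2N}\Big),
\]
where the $i$-th sum runs over the net of $B_i$. The argument of $\chi$ is $\max_uX_u+o(1)$.
By Step 2, it now suffices to show that $\frac d{dt}\E\Theta(H_t)=o(1)$ uniformly in $t$. The
derivative tensors of $\Theta$ in the variables $X_u$, of order at most four, have $\ell^1$
norms at most $(\log N)^C$. We write $p_u=\partial\Theta/\partial X_u$.

\medskip\noindent\textbf{Step 4: Comparison.}
Adding a vector $h$ to the entry vector at $(i,j)$ changes $H_t(u)$ by a Hermitian matrix
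$\Delta_u$ supported on $(i,j)$ and $(j,i)$. Let $\partial_h$ be the corresponding
derivative. For $r\ge1$,
\[
 \partial_h^rX_u=\frac{(-1)^r(r-1)!}\pi\,
 \im\Big[\Tr(\Delta_uR(z))^r\Big]_{z=\tau+\ii\eta_1}^{z=L+2\eta+\ii\eta_1}.
\]
Let $\widetilde R$ be the difference of $R(z)$ between the two endpoints. We expand around
$m_0I$ using \eqref{eq:local}; the constant terms cancel between the endpoints. For $r\le4$
and $|h|=1$, this gives $\partial_h^r\Theta=O(N^{C\eps}\Psi)$ and
\begin{equation}\label{eq:der}
 \partial_h^r\Theta=\frac{(-1)^rr!}\pi\sum_up_u
 \im\big(m_0^{r-1}\Tr(\Delta_u^r\widetilde R)\big)+O(N^{C\eps}\Psi^2)
\end{equation}
w.o.p. The derivatives are always bounded by $N^C$, so the exceptional event is negligible.

The derivative $\frac d{dt}\E\Theta(H_t)$ is the sum over $i\le j$ of the expected change in
$\Theta$ when the entry vector at $(i,j)$ is switched from $G$ to $V$. Expand to third order
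around the pencil in which that noise entry is zero. The first-order terms vanish. The
following terms contribute $O(N^{C\eps}\Psi)$ in total: the fourth-order remainders, all terms
with $i=j$, and the error terms in the second and third moments.

Each remaining term has a coefficient $O_\prec(N^{-3/2})$. We may evaluate its derivative at
$H_t$ itself, again at total cost $O(N^{C\eps}\Psi)$, and then insert \eqref{eq:der}, at total
cost $O(N^{1/2+C\eps}\Psi^2)$. Up to bounded coefficients and the weights $p_u$, we are left with
\[
 N^{-1/2}\sum_{i\ne j}x_ix_j\widetilde R_{ii}\qquad\text{and}\qquad
 N^{-3/2}\sum_{i<j}\big(c_u\widetilde R_{ji}+\bar c_u\widetilde R_{ij}\big),
\]
where $c_u$ is bounded and does not depend on $i,j$.

The first sum is $O(N^{C\eps}\Psi)$, because $\sum_{j\ne i}x_j\prec1$ and
$\sum_i|x_i|\le\sqrt N$. For $\beta=1$, the second sum equals
$c_uN^{-3/2}(N\widetilde R_{\mathsf{ee}}-\Tr\widetilde R)=O(N^{-1/2+C\eps}\Psi)$. For $\beta=2$ we
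have $x=0$, so every deterministic unit vector is admissible. Then \eqref{eq:local} bounds
$\sum_{j>i}\widetilde R_{ij}$ and $\sum_{j>i}\widetilde R_{ji}$ by $N^{1/2+C\eps}\Psi$, and the
second sum is $O(N^{C\eps}\Psi)$. Altogether,
\[
 \frac d{dt}\E\Theta(H_t)=O\big(N^{C\eps}(\Psi+N^{1/2}\Psi^2)\big)=O(N^{-1/6+C\eps}),
\]
which proves Proposition \ref{prop:comp}. \qed

\begin{thebibliography}{99}\small

\bibitem{ABC} A.~Auffinger, G.~Ben Arous, and J.~\v Cern\'y. Random matrices and
complexity of spin glasses. \emph{Comm. Pure Appl. Math.} 66, 2013.

\bibitem{AW} J.-M.~Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random
Processes and Fields}. Wiley, 2009.

\bibitem{BBP} J.~Baik, G.~Ben Arous, and S.~P\'ech\'e. Phase transition of the largest
eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.

\bibitem{BC} Z.~Bao and G.~Cipolloni. Numerical radius of non-Hermitian random matrices.
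Preprint, 2025.

\bibitem{BEKYY} A.~Bloemendal, L.~Erd\H os, A.~Knowles, H.-T.~Yau, and J.~Yin. Isotropic
local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J.
Probab.} 19, 2014. arXiv:1308.5729.

\bibitem{BV} A.~Bloemendal and B.~Vir\'ag. Limits of spiked random matrices I.
\emph{Probab. Theory Related Fields} 156, 2013.

\bibitem{BLZ} C.~Bordenave, G.~Lugosi, and N.~Zhivotovskiy. Noise sensitivity of the top
eigenvector of a Wigner matrix. \emph{Probab. Theory Related Fields} 177, 2020.

\bibitem{CL} T.-K.~Chan and J.~O.~Lee. Linear spectral statistics for
entrywise-transformed spiked Wigner matrices under shifted $L^4$ profile admissibility.
arXiv:2608.07820, 2026.

\bibitem{Cha} S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.

\bibitem{CGLZ} B.~Collins, P.~Gawron, A.~E.~Litvak, and K.~\.Zyczkowski. Numerical range
for random matrices. \emph{J. Math. Anal. Appl.} 418, 2014.

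\bibitem{EKS} P.~Eichelsbacher, T.~Kriecherbauer, and K.~Sch\"uler. Precise deviations
results for the maxima of some determinantal point processes: the upper tail.
\emph{SIGMA} 12, 2016.

\bibitem{EYY} L.~Erd\H os, H.-T.~Yau, and J.~Yin. Rigidity of eigenvalues of generalized
Wigner matrices. \emph{Adv. Math.} 229, 2012.

\bibitem{FR} P.~J.~Forrester and E.~M.~Rains. Interrelationships between orthogonal,
unitary and symplectic matrix ensembles. In \emph{Random Matrix Models and Their
Applications}, MSRI Publ. 40, 2001.

\bibitem{Gifi} A.~Gifi. \emph{Nonlinear Multivariate Analysis}. Wiley, 1990.

\bibitem{GT} F.~G\"otze and A.~Tikhomirov. The rate of convergence for spectra of GUE and
LUE matrix ensembles. \emph{Cent. Eur. J. Math.} 3, 2005.

\bibitem{GKKMZ} A.~Guionnet, J.~Ko, F.~Krzakala, P.~Mergny, and L.~Zdeborov\'a. Spectral
phase transitions in non-linear Wigner spiked models. arXiv:2310.14055, 2023.

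\bibitem{Gus} J.~Gustavsson. Gaussian fluctuations of eigenvalues in the GUE.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 41, 2005.

\bibitem{KR} S.~Karlin and Y.~Rinott. Classes of orderings of measures and related
correlation inequalities I. \emph{J. Multivariate Anal.} 10, 1980.

\bibitem{KY13} A.~Knowles and J.~Yin. The isotropic semicircle law and deformation of
Wigner matrices. \emph{Comm. Pure Appl. Math.} 66, 2013.

\bibitem{KY} A.~Knowles and J.~Yin. Anisotropic local laws for random matrices.
\emph{Probab. Theory Related Fields} 169, 2017.

\bibitem{KT} S.~Kuriki and A.~Takemura. Tail probabilities of the maxima of multilinear
forms and their applications. \emph{Ann. Statist.} 29, 2001.

\bibitem{LLM} B.~Landon, P.~Lopatto, and J.~Marcinek. Comparison theorem for some extremal
eigenvalue statistics. \emph{Ann. Probab.} 48, 2020.

\bibitem{LLR} M.~R.~Leadbetter, G.~Lindgren, and H.~Rootz\'en. \emph{Extremes and Related
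Properties of Random Sequences and Processes}. Springer, 1983.

\bibitem{LL} A.~Lee and J.~O.~Lee. Fluctuations of the largest eigenvalues of transformed
spiked Wigner matrices. arXiv:2502.04720, 2025.

\bibitem{LKZ} T.~Lesieur, F.~Krzakala, and L.~Zdeborov\'a. MMSE of probabilistic low-rank
matrix estimation: universality with respect to the output channel. \emph{Allerton
Conference}, 2015.

\bibitem{MRY} A.~Montanari, F.~Ruan, and J.~Yan. Adapting to unknown noise distribution in
matrix denoising. arXiv:1810.02954, 2018.

\bibitem{Olv} F.~W.~J.~Olver. \emph{Asymptotics and Special Functions}. Academic Press, 1974.

\bibitem{PZ} E.~Paquette and O.~Zeitouni. Extremal eigenvalue correlations in the GUE minor
process and a law of fractional logarithm. \emph{Ann. Probab.} 45, 2017.

\bibitem{PWBM} A.~Perry, A.~S.~Wein, A.~S.~Bandeira, and A.~Moitra. Optimality and
sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2018.

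\bibitem{SZ} E.~Subag and O.~Zeitouni. The extremal process of critical points of the pure
$p$-spin spherical spin glass model. \emph{Probab. Theory Related Fields} 168, 2017.

\end{thebibliography}
\end{document}
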